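# ON THE NUMBER OF DIRECTIONS NEEDED BY A PATH FOLLOWING METHOD

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Let $H:R^N\to R^{N-1}$ be $C^2$ with a 1-Lipschitz Jacobian whose singular values are at least 1 along a solution curve of unit length. We count the steps of the Garcia-Li predictor-corrector method when its directions come from a set fixed in advance. As in their method, a step is allowed only if every shorter step in the same direction also succeeds. With the best set of $N^a$ directions, the worst case is $N^{\Theta(1/(a4^a))}$ steps, provided $a\ge1$ and $a^24^a\le c\log N$. A bounded number of steps is possible with $N^{(1/2+o(1))\log_2\log N}$ directions, and not with fewer. Directions with at most $N^c$ nonzero entries can require $N^c$ steps. Here $c>0$ is an absolute constant and $N$ is large.

AMS Subject Classifications - 65H20, 65H10, 65Y20

Key Words - Path following, predictor-corrector methods, bordered systems, lower bounds

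## SIGNIFICANCE AND EXPLANATION

A path following method returns to its curve by Newton's method in a hyperplane. The usual guarantees deteriorate as the normal of the hyperplane becomes orthogonal to the curve. They suggest that exponentially many fixed normals are needed to do the work of the tangent.

The true number is slightly more than polynomial. Newton's method converges so quickly that its iterates carry little information about the normal. If the set of normals is large and random, no system can use this information to obstruct them all. If the set has polynomial size, we construct a system that does.

## §1. INTRODUCTION

Predictor-corrector methods [1] trace a curve $y(p)$ on which

$$H(y(p))=0,$$

where $H:R^N\to R^n$ and $N=n+1$. Garcia and Li [7] proved finite termination for a general method of this kind. It predicts along any unit vector $b$ with $b\cdot\dot y\ge\delta$, for a fixed tolerance $\delta>0$, and corrects in a hyperplane orthogonal to $b$. The Euler method takes $b=\dot y$. The elevator method [7, 8] takes a signed coordinate vector, as does the local parametrization of Rheinboldt and Burkardt [11].

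The elevator thus gets by with $N$ directions fixed in advance, at the price of $\delta=N^{-1/2}$. We ask how much can be gained from a larger or better chosen set.

The earlier analyses known to us work with the conditioning of the bordered Jacobian. Garcia and Li apply the Newton-Kantorovich theorem to the bordered system. Dickson, Kelley, Ipsen and Kevrekidis [4] bound the inverse Jacobian when $b$ is near the tangent. Hauenstein and Regan [9] compare the conditioning of general, orthogonal and coordinate hyperplanes for homogeneous systems. For the class considered here, this approach guarantees steps of length proportional to $\delta$. With $M$ directions it gives no better than order $\sqrt{N/\log M}$ steps per unit length, which is bounded only when $M$ is exponential in $N$.

We show that the correct threshold is $M=N^{(1/2+o(1))\log_2\log N}$, for steps that remain successful when shortened. We also determine the order of the exponent lost by sets of polynomial size, and show that sparse directions lose a power of $N$ however their entries are chosen.

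Section 2 describes the method and states the results. Section 3 proves the upper bound. Its underlying principle, that an adaptive process with a short description cannot correlate strongly with random data, is familiar from adaptive data analysis [5]. Section 4 proves the lower bounds. It uses the standard device of placing a hard instance in random position (compare [10]), together with a construction that makes the Newton iterates record information about $b$.

## §2. THE ALGORITHM WITH A FIXED SET OF DIRECTIONS

Norms are Euclidean or the induced operator norms. The letters $c,C$ denote positive absolute constants. A *problem* consists of a $C^2$ map $H:R^N\to R^n$ and a $C^1$ curve $y:[0,L]\to R^N$ such that

(i) $\|\dot y\|=1$ and $H(y(p))=0$;

(ii) $\|H'(z)-H'(z')\|\le\|z-z'\|$ for all $z,z'$;

(iii) the $n$ singular values of $H'(y(p))$ are at least 1 for all $p$.

This is only a normalization. If the Lipschitz constant is $K$ and the singular values are at least $1/\gamma$, replace $H(z)$ by $K\gamma^2H(z/(K\gamma))$. The curve and all iterates are then magnified by $K\gamma$.

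Suppose we are at $y(p)$ and have chosen a unit vector $b$. The predictor and the correctors with *target* $y(q)$ are

$$z^0=y(p)+\big(b\cdot(y(q)-y(p))\big)b,\qquad z^{j+1}=z^j-G'(z^j)^{-1}G(z^j),\tag{2.1}$$

where $G(z)=\big(b\cdot(z-z^0),\,H(z)\big)$.

The step from $y(p)$ to $y(p')$, $p'>p$, is *admissible* in the direction $b$ if $b\cdot\dot y>0$ on $[p,p']$ and, for every $q\in[p,p']$, the iterates (2.1) are defined and converge to $y(q)$. With $\Delta p=b\cdot(y(p')-y(p))$, the second condition says that the predictor $y(p)+h\Delta p\,b$ succeeds for every $0<h\le1$. These are the properties established for the steps of [7] in Propositions 3.2 and 3.3 of that paper.

Let $B$ be a set of unit vectors. For each problem, consider the least number of admissible steps, with directions in $\pm B$, that lead from $y(0)$ to $y(L)$. Let $T(B)$ be the supremum of this number over problems with $L\le1$. A problem of any length needs at most $\lceil L\rceil T(B)$ steps. Directions and step lengths may be chosen with full knowledge of $H$, so a lower bound on $T(B)$ applies to every selection rule.

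**Theorem 2.1.** *Let $N\ge2$ and $a\ge1$.*

(i) *There is a set $B$ with $|B|\le N^a$ and $T(B)\le CN^{C/(a4^a)}$.*

(ii) *If $a^24^a\le c\log N$, then every set $B$ with $|B|\le N^a$ has $T(B)\ge N^{c/(a4^a)}$.*

**Corollary 2.2.** *For each sufficiently large constant $T_0$, the least size of a set with $T(B)\le T_0$ is*

$$N^{(1/2+o(1))\log_2\log N}\qquad(N\to\infty).$$

*Proof:* If $4^a=\log N$, the bound in (i) is at most a constant. If $a^24^a=c\log N$, the bound in (ii) is $e^a$, which tends to infinity. In both cases $a\sim\frac12\log_2\log N$. ∎

Sparse directions are a natural extension of the elevator. They form a continuum, but they too lose a power of $N$.

**Theorem 2.3.** *Let $B$ consist of all unit vectors with at most $N^c$ nonzero entries. For large $N$, we have $T(B)\ge N^c$.*

These results are asymptotic, and we have not optimized the constants. The lower bounds use the requirement that all shorter steps succeed. They do not exclude the success of an individual long step.

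For comparison with the tolerance condition, recall [2, Lemma 2.2] that if $u$ is uniform on the unit sphere of a $k$-dimensional subspace and $\|v\|\le1$, then

$$\Pr(|v\cdot u|\ge\delta)\le2e^{-k\delta^2/2}.\tag{2.2}$$

Hence a set that provides tolerance $\delta$ for every tangent has at least $\frac12e^{N\delta^2/2}$ members. The directions used in the next section have $b\cdot\dot y\le2/\sqrt N$ at the start of each step.

## §3. CONVERGENCE ALONG NEARLY ORTHOGONAL DIRECTIONS

It suffices to study a step from $y(0)=0$. Put $t=\dot y(0)$ and write $z=(x,w)$, where $x=t\cdot z$ and $w\in t^\perp$. For $\|z\|\le1/2$, the definition of a problem gives $\|H_w(z)^{-1}\|\le2$ and $\|H_x(z)\|\le\|z\|$. On this ball $H_w^{-1}$ is 4-Lipschitz, and the kernel of $H'(z)$ is spanned by

$$\tau(z)=\big(1,-H_w(z)^{-1}H_x(z)\big).$$

We have $\tau(0)=t$ and

$$1\le\|\tau(z)\|\le2,\qquad\|\tau(z)-\tau(z')\|\le4\|z-z'\|.\tag{3.1}$$

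By continuity, $\dot y=\tau(y)/\|\tau(y)\|$.

For $q\le1/4$, $\|e\|\le1/4$ and $z=y(q)+e$, put

$$E(q,e)=H'(z)e-H(z)=\int_0^1[H'(y(q)+e)-H'(y(q)+\theta e)]e\,d\theta$$

and $\eta(q,e)=(0,H_w(z)^{-1}E(q,e))$. The integral shows that $\|E\|\le\|e\|^2/2$. It also shows that $E$ varies by at most $2\rho(|q-q'|+\|e-e'\|)$ when $\|e\|,\|e'\|\le\rho\le1/4$. Therefore

$$\|\eta(q,e)\|\le\|e\|^2,\qquad\|\eta(q,e)-\eta(q',e')\|\le5\rho\,(|q-q'|+\|e-e'\|).\tag{3.2}$$

The corrector is defined at $z$ exactly when $b\cdot\tau(z)\ne0$. The next error $e^+$ solves $H'(z)e^+=E(q,e)$ and $b\cdot e^+=0$. Thus

$$e^+=\eta(q,e)+\lambda\tau(z),\qquad\lambda=-\frac{b\cdot\eta(q,e)}{b\cdot\tau(z)}.\tag{3.3}$$

The initial error is the projection of $-y(q)$ on $b^\perp$, so its norm is at most $q$.

We first record the classical estimate.

**Lemma 3.1.** *Let $0<\delta\le1$ and $q\le1/4$. If $b\cdot\tau(y(q))\ge\delta$ and an iterate has error at most $\delta/20$, the correctors converge to $y(q)$. If $b\cdot t\ge\delta$, steps of arc length at most $\delta/40$ are admissible.*

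*Proof:* By (3.1), $b\cdot\tau(z)\ge\delta/2$. Hence (3.3) gives $\|e^+\|\le(1+4/\delta)\|e\|^2\le\|e\|/4$. For the second assertion, apply the first with $\delta/2$. ∎

In particular, 40 Euler steps or $\lceil40\sqrt N\rceil$ elevator steps suffice when $L\le1$. The next proposition improves on the lemma for a random direction.

**Proposition 3.2.** *There are absolute constants $s_0>0$ and $N_0$ with the following property. Let $N\ge N_0$, let $d\ge1$ be an integer, and put*

$$s=s_0N^{-4/(d2^d)}.$$

*For each problem there is a polyhedron $\Pi$, defined by at most $N^{d/2+2}$ linear inequalities, such that*

(i) *a uniform random point $g$ of the sphere $\|g\|=\sqrt N$ lies in $\Pi$ with probability at least $1/20$;*

(ii) *if $g\in\Pi$ and $\|g\|=\sqrt N$, the step to $y(\min(s,L))$ is admissible in the direction $b=g/\sqrt N$.*

*Proof:* Two of the inequalities are $1\le g\cdot t\le2$. They hold with probability at least $1/10$ for large $N$, since $g\cdot t$ is asymptotically standard normal. If $s\le1/(40\sqrt N)$, they suffice by Lemma 3.1. Assume otherwise, and let $q$ range over $[0,\min(s,L)]$.

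*Sets of possible errors.* Take $s_0^{-1/16}\ge1000$, and define

$$\Lambda_j=s^{-1/16}\,2^j\,N^{(j-d)_+/(2d)},\qquad\rho_0=s,\qquad\rho_{j+1}=\Lambda_j\rho_j^2.$$

We have

$$\sum_{j\ge0}2^{-j-1}\log\Lambda_j=\tfrac1{16}\log\tfrac1s+\log2+\frac{\log N}{2d2^d}\le\tfrac14\log\tfrac1s.$$

It follows that

$$s^{2^j}\le\rho_j\le s^{(3/4)2^j},\qquad\Lambda_j\rho_j=\rho_{j+1}/\rho_j\le\sqrt s.\tag{3.4}$$

Define sets, independent of $g$, by

$$Z_0=\{(q,e):\|e\|\le s,\ \|y(q)+e\|\le3s/\sqrt N\},$$

$$Z_{j+1}=\{(q,\ \eta(q,e)+\lambda\tau(y(q)+e)):(q,e)\in Z_j,\ |\lambda|\le\rho_{j+1}/4\}.$$

By induction, $\|e\|\le\rho_j$ on $Z_j$.

*A covering estimate.* Fix $j$, and let $12/\sqrt N\le\varepsilon\le1$. Cut the range of $q$ into intervals of length at most $\varepsilon\rho_j/4$. For $1\le i\le j$, cut the range of the coefficient $\lambda$ used for $Z_i$ into intervals of length at most $\varepsilon\rho_i/8$. There are at most $\rho_j^{-1}(5/\varepsilon)^{j+1}$ combinations of intervals.

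For two sequences $(q,e_i)$ and $(q',e_i')$ with the same combination, put $D_i=|q-q'|+\|e_i-e_i'\|$. Then

$$D_0\le2|q-q'|+6s/\sqrt N\le\varepsilon\rho_0.$$

If $i<j$ and $D_i\le\varepsilon\rho_i$, then (3.1) and (3.2) give

$$D_{i+1}\le\tfrac14\varepsilon\rho_{i+1}+5\rho_iD_i+\tfrac14\varepsilon\rho_{i+1}+\rho_{i+1}D_i\le\varepsilon\rho_{i+1}.$$

Now let $S_j$ consist of the vectors

$$\frac{\eta(q,e)}{5\rho_j^2},\qquad\frac{\tau(y(q)+e)-\tau(y(q))}{8\rho_j},\qquad\frac{\tau(y(q))-t}{4s},\qquad(q,e)\in Z_j.\tag{3.5}$$

They lie in the unit ball. By the bound on $D_j$, the set $S_j$ is a union of at most

$$3\rho_j^{-1}(5/\varepsilon)^{j+1}\tag{3.6}$$

sets of diameter at most $\varepsilon$.

*The remaining inequalities.* Let $j^*$ be the first index with $\rho_{j^*}\le1/(40\sqrt N)$. By (3.4), $1\le j^*\le\log N$. For $j<j^*$, put $\varepsilon_j=\Lambda_j/(80\sqrt N)$, which is at least $12/\sqrt N$. If $\varepsilon_j\le1$, form $S_j'$ by taking one point from each set in (3.6) with $\varepsilon=\varepsilon_j$. Otherwise let $S_j'$ be empty.

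Impose the inequalities $|g\cdot v|\le\Lambda_j/80$ for $v\in S_j'$. On the sphere $\|g\|=\sqrt N$ they imply, in both cases,

$$|g\cdot v|\le\Lambda_j/40\qquad(v\in S_j,\ j<j^*).\tag{3.7}$$

Note that $5/\varepsilon_j\le N^{1/2-(j-d)_+/(2d)}$ and $j\big(\frac12-\frac{(j-d)_+}{2d}\big)\le\frac d2$. Hence $|S_j'|\le120N^{d/2+1}$, and there are at most $N^{d/2+2}$ inequalities in all.

We use Dudley's inequality in the following form [12, Theorems 3.4.6 and 8.1.3]. If a finite subset $S$ of the unit ball can be covered by $M(\varepsilon)$ balls of radius $\varepsilon$, then

$$\mathbf E\max_{v\in S}|g\cdot v|\le C\int_0^1\sqrt{\log(2M(\varepsilon))}\,d\varepsilon.$$

For $S_j'$, the bound (3.6) holds for all $\varepsilon\le1$, because for $\varepsilon<\varepsilon_j$ it exceeds $|S_j'|$. By (3.4), the expectation is at most $C2^{j/2}\sqrt{\log(1/s)}$. By Markov's inequality, the probability that some imposed inequality fails is at most

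$$C\sum_{j\ge0}2^{-j/2}s^{1/16}\sqrt{\log(1/s)}.$$

This is below $1/20$ if $s_0$ is small, which proves (i).

*Convergence.* Let $g$ be as in (ii). Applying (3.7) to the third vector in (3.5), with $j=0$, gives

$$3/4\le g\cdot\tau(y(q))\le9/4.$$

Thus $0<g\cdot\dot y\le9/4$. So $\|z^0\|\le3s/\sqrt N$ and $(q,z^0-y(q))\in Z_0$.

Suppose $(q,z^j-y(q))\in Z_j$ with $j<j^*$. By (3.4) and (3.7), we have $g\cdot\tau(z^j)\ge1/2$ and $|g\cdot\eta|\le\rho_{j+1}/8$. Hence $z^{j+1}$ is defined, and (3.3) gives $(q,z^{j+1}-y(q))\in Z_{j+1}$. At $j=j^*$, Lemma 3.1 applies with $\delta=1/(2\sqrt N)$. ∎

Taking $d\ge\log N$, we see that a uniform random direction admits a step of constant arc length with probability at least $1/20$. It remains to find a finite set that serves all problems at once.

*Proof of Theorem 2.1(i):* If $a<5$ or $N$ is bounded, take the coordinate vectors and enlarge $C$. Otherwise put

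$$d=\min(\lfloor2a\rfloor-8,\ \lfloor\log N\rfloor).$$

Intersections of $J$ half-spaces in $R^N$ form a class of Vapnik-Chervonenkis dimension at most $2(N+1)J\log_2(3J)$ [3, Lemma 3.2.3]. For a class of dimension $v$ and $M$ independent samples, the expected largest difference between empirical and true probability is at most $C\sqrt{v/M}$ [12, Theorem 8.3.23].

Take $J=\lfloor N^{d/2+2}\rfloor$, and sample $M=\lfloor N^{d/2+4}\rfloor\le N^a$ points from the sphere of radius $\sqrt N$. Then $v/M\le C(\log N)^2/N$. For large $N$, some sample therefore has at least a fortieth of its points in every polyhedron furnished by Proposition 3.2. Let $B$ be this sample divided by $\sqrt N$.

The proposition applies at every point of every curve, so $T(B)\le\lceil1/s\rceil$. If $d=\lfloor2a\rfloor-8$, then $d2^d\ge ca4^a$. If $d=\lfloor\log N\rfloor$, then $1/s$ is bounded. ∎

## §4. A LOWER BOUND ON THE NUMBER OF STEPS

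Both lower bounds follow from one theorem.

**Theorem 4.1.** *There is an absolute constant $C_1$ with the following property. Let $a\ge1$, put*

$$d=\lceil2a\rceil+16,\qquad\ell=N^{-1/(d2^{d+2})},$$

*and assume $\ell\le C_1^{-d}$. Let $A$ be a set of at most $N^a$ unit vectors. Let $F_1,\dots,F_Q$ be subspaces of dimension at least $\ell N$, where $Q\le\ell^{-1/4}$. Suppose that every $b\in B$*

(i) *is a linear combination of members of $A$ whose coefficients have absolute sum at most $1/\ell$, and*

(ii) *has orthogonal projection $\lambda v$ on some $F_k$, where $v\in A$ and $|\lambda|\ge\ell$.*

*Then $T(B)\ge\ell^{-1/4}$.*

The idea is as follows. Each corrector lands in a hyperplane orthogonal to $b$, so its position reveals one linear measurement of $b$. We design $H$ so that successive iterates store $d$ such measurements. These narrow down $b$ enough for us to make $\det G'$ negative at the last iterate.

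We may assume $B=-B$. Put

$$r_j=\ell^{2^{j+2}}\ \ (0\le j\le d),\qquad r=r_d=N^{-1/d},$$

$$\beta=N^{-1/2}r^{-1},\qquad\varepsilon=N^{-1/2}r^{-3},\qquad\kappa=N^{-1}r^{-5}.$$

Then $r_0=\ell^4$, $r_{j+1}=r_j^2$ and $\beta\le\varepsilon\le r\le\ell^{10}$. Throughout, $C_1$ is taken sufficiently large. This makes $N$ large and gives $2^d\le\log N$.

Let $\mathcal N$ be a maximal $\varepsilon/5$-separated subset of the ball $\|\nu\|\le1/10$ in $R^d$. Comparing volumes gives $|\mathcal N|\le(1+1/\varepsilon)^d\le N^{d/2}$. It also shows that a ball of radius $\varepsilon$ contains at most $11^d$ points of $\mathcal N$. We may therefore color $\mathcal N$ with $11^d$ colors so that points of one color are more than $\varepsilon$ apart.

A *register* in $F_k$ is an orthonormal family $u_1,\dots,u_d,m_1,\dots,m_{d-1}$ in $F_k$. Given a register, define for $\mu,\nu\in R^d$

$$\psi_j(\mu)=u_j+\sum_{i<j}\mu_im_i,\qquad V_k(\nu)=\Big\{\sum_{j=1}^d\gamma_j\psi_j(\nu):\gamma\in R^d,\ \gamma\cdot\nu=0\Big\}.$$

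Since $\|\sum\gamma_j\psi_j(\nu)\|\ge\|\gamma\|$, the space $V_k(\nu)$ has dimension at least $d-1$.

**Lemma 4.2.** *There are registers, one in each $F_k$, and a unit vector $t$ orthogonal to the set $U$ of all their vectors, such that the following hold.*

(i) *$|b\cdot u|\le\beta$ for all $b\in B$ and $u\in U\cup\{t\}$.*

(ii) *For each $k$ and $\nu\in\mathcal N$ there is a list of fewer than $d$ vectors in $A\cap F_k$ with this property: if $v\in A\cap F_k$ has projection of norm at most $\kappa$ on $V_k(\nu)$, then $|v\cdot v'|>1/(2d)$ for some $v'$ in the list.*

*Proof:* Choose the registers uniformly at random, and then choose $t$ uniformly in their common orthogonal complement. That complement has dimension at least $\ell N$. For $v\in A$ and $u\in U\cup\{t\}$, (2.2) gives

$$\Pr(|v\cdot u|>\ell\beta)\le2\exp(-\ell^3/(2r^2))\le2\exp(-N^{1/d}).$$

There are at most $N^d$ such pairs. By hypothesis (i) of the theorem, assertion (i) holds with probability above $3/4$.

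Next fix $k$, $\nu$, and $v_1,\dots,v_d\in A\cap F_k$ with $|v_i\cdot v_j|\le1/(2d)$ for $i\ne j$. The eigenvalues of their Gram matrix are at least $1/2$. If each $v_i$ has projection of norm at most $\kappa$ on $V_k(\nu)$, then every unit vector in their span $W$ has projection of norm at most $d\kappa$.

To bound the probability of this event, rotation invariance lets us fix $V_k(\nu)$ and take $W$ to be spanned by $d$ independent standard Gaussian vectors in $F_k$. Except with probability $de^{-N/2}$, these vectors have norm at most $2\sqrt N$. The event then forces $d(d-1)$ independent standard normal variables to have absolute value at most $2d\kappa\sqrt N\le N^{-1/2+6/d}$. Its probability is therefore at most

$$N^{-(d-1)(d/2-6)}+de^{-N/2}.$$

There are at most $N^{1+d/2+ad}$ choices of $k,\nu,v_1,\dots,v_d$. Since $a\le d/2-8$, the total probability is at most $N^{-d-5}+dN^{d^2}e^{-N/2}<1/4$.

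Fix an outcome for which (i) holds and none of these events occurs. Among the vectors of $A\cap F_k$ with projection of norm at most $\kappa$ on $V_k(\nu)$, take a maximal family whose pairwise inner products are at most $1/(2d)$ in absolute value. This is the required list. ∎

We now construct the problem. Write $z=(x,w)$ with $x=t\cdot z$ and $w\in t^\perp$, and identify $t^\perp$ with $R^n$.

**The curve.** Put $\theta=10^5\ell$ and $R=\lfloor(8|U|\theta)^{-1/2}\rfloor$. Define a walk $\sigma_0=0,\sigma_1,\dots$ in $R^n$, with moves of length $\ell$, in $R$ *rounds*. In round $i$ it goes straight from $0$ to $i\theta u$ and back, once for each $u\in\pm U$.

Choose a smooth function $f$ from the real line to $R^n$ with $f'=\sigma_j$ on $[2j\ell,(2j+1)\ell]$. We call these intervals *flats*. Between consecutive flats, $f'$ moves along the segment from $\sigma_j$ to $\sigma_{j+1}$, with $\|f''\|\le2$. Before and after the walk, $f'=0$.

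The rounds correspond to consecutive intervals of $x$, of total length $4|U|\theta R(R+1)\le1$. Our curve is the graph of $f$ over these intervals. Each value of $f'$ is a multiple of one vector of $U$ and has norm at most $R\theta\le1$. Thus the curve has length at most 2. Also, for $b\in B$, the function $\phi(x)=b\cdot(x,f(x))$ satisfies

$$|\phi'|\le2\beta.\tag{4.1}$$

**The map.** Put $\omega=w-f(x)$ and $H(z)=\omega-P(z)$, where $P$ is the sum of the terms (4.2)-(4.5) below. Each term is supported over one flat, where $(x,\omega)$ are affine coordinates.

Fix $u_0\in U$. Every flat receives the term

$$r_0\,\chi_1(x)\,\chi_2(\|\omega\|/\ell^2)\,u_0.\tag{4.2}$$

Here $\chi_1$ is a fixed smooth bump, rescaled to be supported in the flat and equal to 1 on its middle four fifths. The fixed smooth function $\chi_2$ is 0 on $[0,1/40]$ and 1 on $[1/20,\infty)$.

A *type* consists of a register index $k$, a color, a list position from 1 to $d-1$, and a sign. There are at most $2dQ\,11^d\le\ell^{-1/2}$ types. Mark the two points one quarter and three quarters of the way along each flat. Within $\ell/100$ of each marked point, place one *gate* of each type, with centers $2\ell^2$ apart.

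Consider a gate with center $\bar x$, and let $u_1,\dots,u_d,m_1,\dots,m_{d-1}$ be its register. Define

$$X_j=\Big(\frac{\ell^2(x-\bar x)}{r_j},\ \frac\omega{r_j}-u_j\Big)\quad(0\le j\le d),\qquad\xi_j(\mu)=\Big(\mu_j,\ \sum_{i<j}\mu_im_i\Big)\quad(1\le j\le d).$$

Note that $\xi_d$ is a linear isometry of $R^d$ into $R^N$. Let $\chi(X)$ be a fixed smooth function of $\|X\|$, equal to 1 for $\|X\|\le1/4$ and to 0 for $\|X\|\ge1/2$. The gate contributes

$$r_1\,\chi(X_0)\,u_1\tag{4.3}$$

and, for $1\le j<d$,

$$-r_{j+1}\,\chi(X_j)\,(u_j\cdot X_j)\Big[u_{j+1}+(t\cdot X_j)m_j+\sum_{i<j}(m_i\cdot X_j)m_i\Big].\tag{4.4}$$

Finally, take each $\nu\in\mathcal N$ of the gate's color for which the list of $(k,\nu)$ has a member $v'$ in the gate's position. Let $\bar v$ be the projection of $v'$ on $t^\perp$. The gate contributes, with its sign,

$$\pm\,\varepsilon^2r^2\,\chi(Y)\,(t\cdot Y)\,\bar v,\qquad Y=\frac{X_d-\xi_d(\nu)}\varepsilon.\tag{4.5}$$

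**Lemma 4.3.** *The terms of $P$ have disjoint supports and vanish for $\|\omega\|<r/2$. The map $H$ is smooth, $\|H''\|\le C$, and the singular values of $H'$ on the curve are at least 1.*

*Proof:* A gate term involving $X_j$ is supported where $\|X_j\|\le1/2$. There $|x-\bar x|\le\ell^2/2$ and $r_j/2\le\|\omega\|\le3r_j/2$. This separates different gates and different values of $j$, and separates all gate terms from (4.2). The coloring separates the terms (4.5) of one gate.

Each term is an amplitude times a function of affine variables, and this function has first and second derivatives bounded by an absolute constant. The amplitudes are $\ell^4$, $r_j^2$ and $\varepsilon^2r^2$. The derivatives of the corresponding affine variables are at most $C/\ell^2$, $C/r_j$ and $C/(\varepsilon r)$. Hence $\|P''\|\le C$, and so $\|H''\|\le C$. On the curve, $H=0$ and $H'=[-f',\,I]$. ∎

The next proposition follows the correctors through a gate.

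**Proposition 4.4.** *Suppose an admissible step in a direction $b\in B$ starts in round $i$ and covers all of round $i+1$. Then there is a marked point whose gates all lie within the step and have the following property. For such a gate, with center $\bar x$, define $\mu\in R^d$ recursively by*

$$\mu_j=-\ell^2\,b\cdot\psi_j(\mu)/\phi'(\bar x).\tag{4.6}$$

*Then $\|\mu\|\le1/10$, and the iterate $z^{d+2}$ with target $(\bar x,f(\bar x))$ satisfies $X_d=\xi_d(\mu)$.*

*Proof:* Let the step start at $x_*$, and put $M=\max_{u\in U}|b\cdot u|$. Since $\phi'>0$ throughout round $i+1$, we have $b\cdot t>(i+1)\theta M$. Hence $\phi'(x_*)>\theta M$. As $|\phi''|\le2M$, it follows that

$$|\phi'(x)/\phi'(x_*)-1|\le2\cdot10^{-4}\quad\text{and}\quad M\le\phi'(x)/\ell\qquad(|x-x_*|\le10\ell).\tag{4.7}$$

*Choice of the marked point.* Let $f_*$ be the linearization of $f$ at $x_*$. The interval $[x_*,x_*+5\ell]$ lies within the step and contains two consecutive flats. Their slopes are $\ell$ apart, so on one of them the affine function $f_*-f$ has slope of norm at least $\ell/2$. On that flat,

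$$\|f_*(x)-f(x)\|\ge\tfrac12\ell\,|x-\hat x|\tag{4.8}$$

for some real $\hat x$. Choose a marked point of this flat at distance at least $\ell/4$ from $\hat x$. Let $\bar x$ be the center of any of its gates.

*The first corrector.* Write $z^j=(x^j,w^j)$. By (4.1), $z^0$ is within $10\ell\beta$ of the starting point. So $\|\omega(z^0)\|<r/2$, and $P$ vanishes near $z^0$. If $f_0$ is the linearization of $f$ at $x^0$, the Newton equations give

$$w^1=f_0(x^1),\qquad\phi(x^0)+\phi'(x^0)(x^1-x^0)=\phi(\bar x).$$

By (4.7) and the mean value theorem, $|x^1-\bar x|\le6\ell\cdot5\cdot10^{-4}<\ell/100$. Thus (4.8) gives $\|f_*(x^1)-f(x^1)\|\ge\ell^2/10$. Since $\|f''\|\le2$, we also have

$$\|f_0(x^1)-f_*(x^1)\|\le12\ell\,|x^0-x_*|\le120\ell^2\beta.$$

Therefore $\|\omega(z^1)\|>\ell^2/20$, and $H=\omega-r_0u_0$ near $z^1$.

*The later correctors.* Extend the coordinates $(x,\omega)$ affinely from this flat to $R^N$. The corrector hyperplane is

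$$\phi'(\bar x)(x-\bar x)+b\cdot\omega=0.\tag{4.9}$$

The iterate $z^2$ has $\omega=r_0u_0$. By (4.7) and (4.9), it has $\|X_0\|\le\ell$. So it lies over the same flat, and $H=\omega-r_1u_1$ near it by (4.3). Hence $z^3$ has $\omega=r_1\psi_1(\mu)$.

From (4.6) and (4.7), $|\mu_j|\le\ell(1+\sum_{i<j}|\mu_i|)$. By induction $|\mu_j|\le2\ell$, and so $\|\mu\|\le1/10$.

Suppose that $z^{j+2}$ has $\omega=r_j\psi_j(\mu)$. By (4.9) it has $X_j=\xi_j(\mu)$. In particular it lies over the flat, $\chi(X_j)=1$ near it, and $u_j\cdot X_j=0$. If $j<d$, the bracket in (4.4) equals $\psi_{j+1}(\mu)$ there. The linearized equation for the next iterate is thus

$$\omega=r_{j+1}\Big(1-\frac{u_j\cdot\omega}{r_j}\Big)\psi_{j+1}(\mu).$$

Since $u_j$ is orthogonal to $\psi_{j+1}(\mu)$, its solution is $\omega=r_{j+1}\psi_{j+1}(\mu)$. Induction up to $j=d$ completes the proof. ∎

*Proof of Theorem 4.1:* Suppose a step as in Proposition 4.4 exists. Take $k,\lambda,v$ from hypothesis (ii). At the marked point given by the proposition, all gates with register $k$ have the same $\mu$, because $\phi'$ is constant on the flat. Choose $\nu\in\mathcal N$ with $\|\mu-\nu\|\le\varepsilon/5$.

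Let $\gamma\in R^d$ be a unit vector orthogonal to $\nu$. By (4.6), (4.1) and Lemma 4.2(i),

$$\Big|b\cdot\sum_j\gamma_j\psi_j(\nu)\Big|\le2\beta\ell^{-2}|\gamma\cdot(\mu-\nu)|+d\beta\|\mu-\nu\|\le\ell^{-2}\beta\varepsilon.$$

So the projection of $b$ on $V_k(\nu)$ has norm at most $\ell^{-2}\beta\varepsilon$. Since $V_k(\nu)\subset F_k$, the projection of $v$ has norm at most $\ell^{-3}\beta\varepsilon\le\kappa$. By Lemma 4.2(ii), the list of $(k,\nu)$ contains a vector $v'$ with

$$|b\cdot v'|=|\lambda|\,|v\cdot v'|>\ell/(2d).$$

Its projection $\bar v$ on $t^\perp$ satisfies $|b\cdot\bar v|\ge\ell/(2d)-\beta\ge\ell^2$.

Take the gate with register $k$, the color of $\nu$, the position of $v'$, and the sign for which $\pm b\cdot\bar v\le-\ell^2$. With the target at its center, $z^{d+2}$ has $\|Y\|\le1/5$ in (4.5). At this iterate,

$$H'=[\,-f'(\bar x)\mp\varepsilon r\ell^2\bar v,\ \ I\,].$$

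Consequently, in the coordinates $(x,w)$,

$$\det G'(z^{d+2})=\phi'(\bar x)\pm\varepsilon r\ell^2\,b\cdot\bar v\le2\beta-\varepsilon r\ell^4=\beta(2-\ell^4/r)<0.$$

On the other hand, all iterates are defined for every target within an admissible step. Hence $\det G'(z^{d+2})$ is a continuous, nowhere zero function of the target. When the target is the starting point, its value is $\phi'(x_*)>0$. This is a contradiction.

Thus a step starting in round $i<R$ ends before the end of round $i+1$, and the curve needs at least $R-1$ steps. By Lemma 4.3, the normalization of §2 turns it into a problem of length at most $C$. Since $|U|\le2d\ell^{-1/4}$, we obtain

$$T(B)\ge c(R-1)\ge c'd^{-1/2}\ell^{-3/8}\ge\ell^{-1/4},$$

where $c'>0$ is absolute and the last inequality uses $\ell\le C_1^{-d}$. ∎

*Proof of Theorem 2.1(ii):* Take $A=B$, $Q=1$ and $F_1=R^N$. We have $d\le19a$ and $d2^{d+2}\le Ca4^a$. For small $c$, the assumption $a^24^a\le c\log N$ therefore gives $\ell\le C_1^{-d}$, and $\ell^{-1/4}\ge N^{c/(a4^a)}$. ∎

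*Proof of Theorem 2.3:* Take $a=1$, so that $\ell$ is a fixed negative power of $N$. Let $A$ be the set of coordinate vectors, and consider unit vectors $b$ with at most $s=\lfloor\ell^{-1/20}\rfloor$ nonzero entries. The absolute sum of the entries is at most $\sqrt s\le1/\ell$, and some entry has $|b_i|\ge s^{-1/2}\ge\ell$.

We isolate this entry by the Chinese remainder sieve of group testing [6]. Put $J=\lceil s\log_2N\rceil$. For each residue class modulo each of the first $J$ primes, let one of the $F_k$ be the span of the coordinate vectors with indices in that class. These primes are at most $J^2$. So for large $N$ there are at most $J^3\le\ell^{-1/4}$ subspaces, each of dimension at least $\lfloor N/J^2\rfloor\ge\ell N$.

For each other index $j$ in the support of $b$, the difference $i-j$ has fewer than $\log_2N$ prime divisors. Hence one of the $J$ primes divides none of these differences. The projection of $b$ on the subspace for the class of $i$ modulo this prime is $b_i$ times the $i$th coordinate vector. Theorem 4.1 now gives $T(B)\ge\ell^{-1/4}$, and the theorem follows for a sufficiently small $c$. ∎
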